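# Deep Kolmogorov Superpositions Need $\Theta(d^{\lceil k/2\rceil})$ Neurons to Approximate $k$ Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kolmogorov Superposition Theorem (KST) lets networks with trainable univariate functions, such as KANs and ActNets, approximate every continuous function of $d$ variables with $O(d)$ neurons. Physics-informed learning requires approximating derivatives as well. We determine what this costs on the cube $[0,1]^d$, $d\ge2$, when the univariate functions are of class $C^k$ and may depend on the target and the accuracy. For fixed $k\ge1$, the least number of neurons that gives density in $C^k$, over all depths, is $\Theta(d^{\lceil k/2\rceil})$. Thus Kolmogorov's linear size survives exactly two differentiations. Six layers attain the bound. For $k\ge2$ the same architecture uses the optimal number $\Theta(d^k)$ of univariate functions. For $d\ge k\ge2$, there is a polynomial for which every network below a constant fraction of this neuron count misses the sign of a third of the mixed $k$th derivatives at every point. For fixed $d$ and growing $k$, the least number of neurons is $\Theta(k^{(d-1)/2})$.

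## 1 Introduction

The KST writes every continuous function on $[0,1]^d$ as

$$f(x)=\sum_{q=0}^{2d}\Phi_q\Big(\sum_{p=1}^d\phi_{qp}(x_p)\Big)\tag{1}$$

with continuous univariate functions (Kolmogorov, 1957). Read as a network, (1) has $2d+1$ neurons, whatever the target. This motivates Kolmogorov–Arnold Networks (KANs; Liu et al., 2024) and ActNet (Guilhoto & Perdikaris, 2024), which is built on the version of the theorem due to Laczkovich (2021).

Guilhoto and Perdikaris prove that two ActLayers of width $O(d)$ are universal in the uniform norm. They then use ActNet in physics-informed neural networks (PINNs; Raissi et al., 2019), whose loss is computed from derivatives. Their Appendix C infers from universality that derivatives can also be approximated, and their Section 2 suggests that depth may offset the roughness of Kolmogorov's functions. Uniform convergence, however, does not control derivatives. This leaves a basic question about the use of the KST for partial differential equations (PDEs): *does Kolmogorov's linear size survive differentiation?*

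Our contributions, for $d\ge2$ and univariate functions of class $C^k$, are as follows.

- For fixed $k$, we show that $\Theta(d^{\lceil k/2\rceil})$ neurons are necessary and sufficient for density in $C^k([0,1]^d)$. The upper bound uses six layers, and the lower bound holds at every depth.
- For fixed $d$, we show that the corresponding number is $\Theta(k^{(d-1)/2})$, and that three layers attain it.
- We deduce that six ActLayers of width $O(d)$, with a large enough basis, reach arbitrarily small residual for any second-order PDE with continuous data and a $C^2$ solution on the cube. For fourth-order elliptic equations with constant coefficients, making both the residual and the error arbitrarily small can require $\Omega(d^2)$ neurons.

## 2 Superposition Theorems For Approximating Derivatives

Table 1 lists results in which the architecture does not depend on the accuracy.

**Table 1.** Fixed-size universality on $[0,1]^d$, for fixed $k$. MLP stands for multilayer perceptron.

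| Result | Guarantee | Depth | Size |
|---|---|---|---|
| Kolmogorov (1957) | exact values | 2 | $2d+1$ neurons |
| Guilhoto & Perdikaris (2024) | $C^0$ | 2 | $O(d)$ neurons |
| Li, Yang & Zhang (2026) | $W^{k,\infty}$, for targets in $W^{k+1,\infty}$ | $O(d)$ | MLP width $O(4^dd^{k+1})$ |
| Theorem 3.2 | $C^k$ | 6 | $\Theta(d^{\lceil k/2\rceil})$ neurons |
| Corollary 3.6, $k\ge2$ | $C^k$ | 6 hidden layers | $\Theta(d^k)$ MLP units |

**Fixed-Size Networks.** Vitushkin (1964) showed that linear superpositions with fixed $C^1$ inner functions miss some analytic functions, which is one reason to study approximation instead of exact representation. Maiorov & Pinkus (1999) obtained uniform approximation at fixed size with a single activation. Cheng, Wang & Wang (2026) found the least number of MLP units for this task when discontinuous activations are allowed.

The closest work is that of Li, Yang & Zhang (2026). They approximate derivatives at fixed size, with elementary activations, by gluing Taylor polynomials on shifted grids. Their width is exponential in $d$, and they ask whether this can be avoided. We obtain the optimal dependence on $d$, though not for their activations.

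**Ideas Taken From Elsewhere.** Shifted grids with additive cell addresses are due to Kolmogorov. Our weights use erasure decoding for Reed–Solomon codes (Reed & Solomon, 1960), in the packed form of Franklin & Yung (1992). Modified Taylor polynomials like those in Lemma B.2 were used by Han (2003) to raise the order of approximation operators. Square-root savings in polynomial evaluation are known in algebraic complexity (Paterson & Stockmeyer, 1973; Lovett, 2011), and Lemma D.1 is a relative of depth reduction for arithmetic circuits (Hyafil, 1979). Counting derivatives goes back to Hilbert and Ostrowski (1920), and counting sign patterns to Warren (1968).

## 3 Networks Of Optimal Size

### 3.1 Theoretical Motivation

A fixed-size network can store local Taylor polynomials in its univariate functions. But every fine open cover of the cube has points lying in $d+1$ of its sets. Gluing polynomials of degree $k$ therefore involves about $d^{k+1}$ coefficients at once. For $k=2$ this is too many, because a network with $O(d)$ neurons has only $O(d^2)$ edges.

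We remove the extra factor by reaching accuracy in $C^k$ with local polynomials of degree only $k-1$. By Euler's identity, the function

$$f(x)-\tfrac1k(x-\xi)\cdot\nabla f(x)$$

has no term of degree $k$ in its expansion at $\xi$. The subtracted term involves only the gradient, which we spread over $3d$ shifted grids, one directional derivative per grid. At any point at most $d$ grids are unusable, and an erasure code recovers what is needed from the others. The decoding takes $O(d)$ neurons.

### 3.2 Formulation

Let $K=[0,1]^d$. An *architecture* is a finite directed acyclic graph without multiple edges. It has $d$ input vertices with no incoming edges and one output vertex with no outgoing edges. The other vertices are *neurons*.

A *network* places a function $\phi_{ji}\in C^k(\mathbb R)$ on each edge $i\to j$. The inputs carry $x_1,\dots,x_d$, and every other vertex carries

$$z_j=\sum_{i\to j}\phi_{ji}(z_i).$$

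The architecture has *$L$ layers* if its vertices lie in levels $0,\dots,L$, with the inputs forming level $0$, the output forming level $L$, and edges joining consecutive levels. Its *width* is the largest number of neurons in a level. Formula (1) has two layers.

An ActLayer is the case $\phi_{ji}=\lambda_{ji}\phi_j$, where each $\phi_j$ is a linear combination of $N$ normalized sinusoids. An ActNet composes an affine embedding, several ActLayers and a linear output map.

**Definition 3.1.** An architecture is *$k$-universal* if the outputs of its networks are dense in $C^k(K)$. We write $n(d,k)$ and $e(d,k)$ for the least number of neurons and the least number of edges of a $k$-universal architecture.

### 3.3 Universality

Our main result is proved in Appendices B–E.

**Theorem 3.2.** *For each $k\ge1$ there are constants $c_k,C_k>0$ such that, for all $d\ge2$,*

$$c_k\,d^{\lceil k/2\rceil}\le n(d,k)\le C_k\,d^{\lceil k/2\rceil}.$$

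*If $k\ge2$, then also $c_kd^k\le e(d,k)\le C_kd^k$. One six-layer architecture attains the upper bounds simultaneously, with $C^\infty$ edge functions.*

The lower bound is not an effect of asking for very small errors. Below the threshold, the error is of the same order as the derivatives themselves, everywhere. For $S\subseteq\{1,\dots,d\}$, write $x^S=\prod_{p\in S}x_p$ and $\partial_S=\prod_{p\in S}\partial_p$.

**Theorem 3.3.** *For each $k\ge2$ there is $c_k>0$ with the following property. For every $d\ge k$ there is a polynomial $f=\sum_{|S|=k}\sigma_Sx^S$, with $\sigma_S=\pm1$, such that for every network $F$ with at most $c_kd^{\lceil k/2\rceil}$ neurons and every point $x$,*

$$\sigma_S\,\partial_SF(x)\le0\quad\text{for at least }\tfrac13\tbinom dk\text{ of the sets }S.$$

When the dimension is fixed, the relevant parameter is the order $k$. The next theorem is proved in Appendix F.

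**Theorem 3.4.** *For fixed $d\ge2$ and $k\to\infty$, we have $n(d,k)=\Theta(k^{(d-1)/2})$ and $e(d,k)=\Theta(k^{d-1})$. Both orders are attained with three layers of width $2(2d+1)\lceil\sqrt{k+1}\,\rceil^{d-1}$.*

All our lower bounds already hold for density in $W^{k,1}$. Theorems 3.2 and 3.4 therefore remain true in every $W^{k,q}$ with $1\le q<\infty$.

### 3.4 Comparison Between Architectures

Counting derivatives in the classical way gives the following bounds (Appendix E).

**Proposition 3.5.** *Let $d\ge2$, $k\ge1$ and $D=\binom{d+k}{k}-1$. If the networks on an architecture are dense in $W^{k,1}$ on the cube, then it has at least $d-1$ neurons, and at least $D/k$ edges leave its neurons. An MLP architecture with the same density property has at least $D/k$ hidden units, even if each unit may choose its own $C^k$ activation.*

In a two-layer architecture at most one edge leaves each neuron. So formula (1), and likewise a pair of ActLayers with scalar output, needs width at least $d(d+3)/4$ for second derivatives. Additional depth is what restores linear size.

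The upper bounds transfer to the standard parametrizations (Appendix G).

**Corollary 3.6.** *Let $d\ge2$ and $k\ge1$.*

1. *ActNets with six ActLayers of width $O_k(d^{\lceil k/2\rceil})$ are dense in $C^k(K)$, when the basis size $N$, the frequencies and the phases are free.*
2. *There is one activation $\varrho\in C^\infty(\mathbb R)$ such that, for $k\ge2$, MLPs with activation $\varrho$, six hidden layers and $O_k(d^k)$ units are dense in $C^k(K)$. This order is optimal.*

For even $k$, an optimal ActNet thus needs about the square root of the number of neurons of an optimal MLP.

## 4 Consequences For Physics-Informed Learning

**Corollary 4.1.** *Let $d\ge2$.*

1. *Suppose $u\in C^k(K)$ satisfies a PDE and boundary or initial conditions, each stating that a continuous function of $x$ and $(\partial^\mu u(x))_{|\mu|\le k}$ vanishes on a compact subset of $K$. Then the ActNets of Corollary 3.6 make all these residuals, and the error, uniformly as small as desired.*
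2. *Let $\mathcal L$ be an elliptic operator of order $k\ge2$ with constant coefficients, and let $d\ge k$. For the polynomial $f$ of Theorem 3.3,*
$$\inf_F\big(\|\mathcal LF-\mathcal Lf\|_{L^2(K)}+\|F-f\|_{L^2(K)}\big)>0,$$
*where $F$ ranges over all networks with at most $c_kd^{\lceil k/2\rceil}$ neurons.*

*Proof.* Part 1 follows from convergence in $C^k$ and uniform continuity on compact sets. For part 2, fix a closed cube $K'$ in the interior of $K$. The interior elliptic estimate states that $\|v\|_{H^k(K')}\le C(\|\mathcal Lv\|_{L^2(K)}+\|v\|_{L^2(K)})$. For $v=F-f$, Theorem 3.3 gives $\sum_S|\partial_Sv|^2\ge\frac13\binom dk$ at every point. ∎

Linear width therefore suffices for $C^2$ solutions of the Poisson, Helmholtz, Allen–Cahn and advection equations in any number of variables. For the biharmonic equation, the worst case requires order $d^2$ neurons.

## 5 Conclusion

**Summary.** For fixed $k$, approximating $k$ derivatives at fixed size costs $\Theta(d^{\lceil k/2\rceil})$ neurons. The linear size that motivates KST-based architectures extends to second derivatives if more than two layers are used. No depth extends it to third derivatives.

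**Limitations.** As in the original universality theorem for ActNet, the complexity of the univariate functions grows with the accuracy. We give no bounds on $N$ or on the weights, and no guarantee for training. The advantage over MLPs concerns neurons: for $k\ge2$, both models need order $d^k$ univariate evaluations. The constants are not optimized.

**Future Work.** For $k\ge2$, the least depth that attains the neuron count of Theorem 3.2 lies between three and six, and we have not determined it. Our arguments also leave $e(d,1)$ between orders $d$ and $d^2$.

# Appendix

## A Mathematical Notation

The space $C^k(K)$ consists of restrictions of $C^k$ functions on $\mathbb R^d$, with norm $\|f\|_k=\max_{|\mu|\le k}\sup_K|\partial^\mu f|$. Polynomials are dense in it, so the upper bounds need only be proved for polynomial targets. "Smooth" means $C^\infty$. We put

$$k_1=\lceil k/2\rceil-1,\qquad k_2=\lfloor k/2\rfloor,\qquad X=(1+x_1,\dots,1+x_d).$$

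Thus $k_1\le k_2$ and $k_1+k_2=k-1$. The monomials $X^\alpha$ are positive on $K$.

## B Approximation In $C^k$ By Local Polynomials Of Degree $k-1$

### B.1 Grids

Let $T=\{0,\dots,3d-1\}$. Fix the following data, which depend only on $d$:

- pairwise disjoint closed intervals $J_t\subset(0,1)$ of positive length, for $t\in T$;
- a smooth $1$-periodic function $\theta\ge0$ with $\theta=t$ on $J_t$;
- smooth nondecreasing functions $s_t$ with $s_t(y+1)=s_t(y)+1$, equal to $0$ on $[0,\min J_t]$ and to $1$ on $[\max J_t,1]$.

For an integer $M\ge1$ and $\delta=1/M$, define

$$\xi_t(x)=\big(\delta s_t(x_p/\delta)\big)_{p=1}^d,\qquad u_t(x)=\sum_{p=1}^d(M+1)^{p-1}s_t(x_p/\delta),$$

$$\Omega_t=\{x\in\mathbb R^d:\ x_p/\delta\notin J_t+\mathbb Z\text{ for all }p\}.$$

Then $\xi_t(K)\subseteq K$ and $|x-\xi_t(x)|_\infty\le\delta$. On the open set $\Omega_t$, the map $\xi_t$ is locally constant with values in $\delta\mathbb Z^d$. On $K\cap\Omega_t$, the number $u_t$ is the integer whose digits in base $M+1$ are the entries of $\xi_t/\delta$. Interpolation therefore gives the lookup property:

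**(L)** For every real function $h$ on $K\cap\delta\mathbb Z^d$ there is a univariate polynomial $A$ with $A(u_t)=h(\xi_t)$ on $K\cap\Omega_t$.

### B.2 Weights

For each $x$, consider the following polynomial in an auxiliary variable $z$:

$$\chi(z)=\prod_{p=1}^d\big(z-\theta(x_p/\delta)\big)^2.$$

It is monic of degree $2d$. It satisfies $\chi(t)=0$ when $x\notin\Omega_t$, and $\chi(-p)\ge1$ for $p=1,\dots,d$. Put $\gamma_t=(-1)^t\binom{2d}{t}/(2d)!$, which is zero for $t>2d$, and set

$$w_t=\gamma_t\chi(t),\qquad Y=x-\sum_{t\in T}w_t\xi_t.$$

Let $L_1,\dots,L_d$ be the Lagrange basis polynomials for the nodes $-1,\dots,-d$, and set

$$\nu(z)=\sum_{p=1}^dL_p(z)\frac{Y_p}{\chi(-p)},\qquad v_t=\chi(t)\nu(t).$$

Finally, let $(\Lambda_t)_{t\in T}$ be the Lagrange basis for the nodes $T$. Define constant vectors $\ell_t=(\Lambda_t(-p))_{p=1}^d$.

**Lemma B.1.** *The functions $w_t,v_t$ are smooth in $x$ and vanish with all derivatives outside $\Omega_t$. They satisfy*

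$$\sum_tw_t=1,\qquad \sum_tw_t\,(x-\xi_t)=\sum_tv_t\ell_t.\tag{2}$$

*Moreover $|\partial^\mu w_t|\le C\delta^{-|\mu|}$ and $|\partial^\mu v_t|\le C\delta^{1-|\mu|}$ for $|\mu|\le k$, with $C$ independent of $\delta$.*

*Proof.* Both functions are smooth multiples of $\chi(t)$, so they vanish outside $\Omega_t$. The complement of $\Omega_t$ is the closure of its interior, so their derivatives vanish there too.

The $2d$th forward difference of a monic polynomial of degree $2d$ equals $(2d)!$. This is the first identity, and it shows that $Y=\sum_tw_t(x-\xi_t)$. The polynomial $\chi\nu$ has degree less than $3d$, so

$$Y_p=(\chi\nu)(-p)=\sum_{t\in T}\Lambda_t(-p)\,(\chi\nu)(t).$$

This is the second identity.

Since $y-s_t(y)$ is periodic, each of $w_t$, $Y/\delta$ and $v_t/\delta$ is a fixed smooth $\mathbb Z^d$-periodic function of $x/\delta$. The bounds follow. ∎

### B.3 The Approximant

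Let $f$ be a polynomial. Define

$$g_\xi(x)=f(x)-\tfrac1k(x-\xi)\cdot\nabla f(x),\qquad h_t(x)=\tfrac1k\,\ell_t\cdot\nabla f(x).$$

Let $S_\xi$ and $R_{t,\xi}$ be the Taylor polynomials of degree $k-1$ at $\xi$ of $g_\xi$ and $h_t$, respectively. Let $\mathcal T_\xi$ be the Taylor polynomial of degree $k$ of $f$ at $\xi$. All of these are polynomials in $(\xi,x)$. Substituting $\xi=\xi_t(x)$ gives smooth functions

$$F_\delta=\sum_t\big(w_tS_{\xi_t}+v_tR_{t,\xi_t}\big),\qquad \widetilde F_\delta=\sum_tw_t\mathcal T_{\xi_t}.$$

**Lemma B.2.** *As $\delta\to0$, we have $\|f-F_\delta\|_k=O(\delta)$ and $\|f-\widetilde F_\delta\|_k=O(\delta)$.*

*Proof.* By (2), $\sum_tw_tg_{\xi_t}=f-\sum_tv_th_t$. Hence

$$f-F_\delta=\sum_t\Big(w_t\,(g_{\xi_t}-S_{\xi_t})+v_t\,(h_t-R_{t,\xi_t})\Big).\tag{3}$$

Write $f=\sum_jf_j$, with $f_j$ homogeneous of degree $j$ in $x-\xi$. Euler's identity gives $g_\xi=\sum_j(1-j/k)f_j$, in which the term $j=k$ vanishes. For fixed $\xi\in K$, $|x-\xi|_\infty\le\delta$ and $|\mu|\le k$, it follows that

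$$\partial^\mu(g_\xi-S_\xi)=O(\delta^{k+1-|\mu|}),\qquad \partial^\mu(h_t-R_{t,\xi})=O(\delta^{k-|\mu|}),$$

uniformly in $\xi$.

On $\Omega_t$ the point $\xi_t$ is locally constant. By the Leibniz rule and Lemma B.1, the $\mu$th derivative of the $t$th summand of (3) is $O(\delta^{k+1-|\mu|})$ on $K\cap\Omega_t$. Outside $\Omega_t$ it is zero. This proves the first bound. The same argument applied to $f-\widetilde F_\delta=\sum_tw_t(f-\mathcal T_{\xi_t})$ proves the second. ∎

## C Proof Of The Upper Bounds In Theorem 3.2

### C.1 Programs

A *program* computes functions of $x$, called signals, in stages. Signals of stage 1 have the form $\sum_p\phi_p(x_p)$ with smooth $\phi_p$. Each later stage has a set of *gates*, which are triples $(y_0,y_1,y_2)$ of signals from the preceding stage. Each new signal is a sum of terms

$$A(y_0)\,y_1y_2,$$

where $(y_0,y_1,y_2)$ is a gate and $A$ is smooth. One gate may serve many signals, with a different $A$ for each. The *length* of a signal is the number of terms in its sum.

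**Lemma C.1.** *Suppose a program with $L$ stages and at most $m$ gates per stage ends in a single signal $F$. Then $F$ is a $C^k(K)$-limit of smooth networks on an $L$-layer architecture of width at most $4m$. The architecture does not depend on the functions $\phi_p$ and $A$. It has at most $16\Sigma+4\,\mathrm{length}(F)$ edges, where $\Sigma$ is the sum, over all gates, of the lengths of their three entries.*

*Proof.* If $H''=A$ and $\varepsilon\ne0$, then

$$\varepsilon^{-2}\sum_{a,b\in\{0,1\}}(-1)^{a+b}H(y_0+\varepsilon ay_1+\varepsilon by_2)=y_1y_2\int_0^1\!\!\int_0^1A(y_0+\varepsilon ay_1+\varepsilon by_2)\,da\,db.\tag{4}$$

The right side is smooth in $(\varepsilon,y_0,y_1,y_2)$ and equals $A(y_0)y_1y_2$ at $\varepsilon=0$. Replace every term of the program by (4). The resulting output is jointly smooth in $(\varepsilon,x)$, so it tends to $F$ in $C^k(K)$ as $\varepsilon\to0$.

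For each gate of stage $l+1$, place in level $l$ the four neurons $y_0+\varepsilon ay_1+\varepsilon by_2$ with $a,b\in\{0,1\}$. A modified signal of stage $l$ and length $s$ is a sum of univariate functions of at most $4s$ vertices of level $l-1$. Each neuron of level $l$ is a linear combination of three such signals, so it has the required form. Counting these terms gives the bound on edges. ∎

### C.2 Six Stages

The products $X^\alpha X^\beta$ with $|\alpha|\le k_1$ and $|\beta|\le k_2$ span the polynomials of degree at most $k-1$. Below, $\alpha$ and $\beta$ range over these sets. By (L), there are univariate polynomials $\Xi_{tp}$, $A_{t\alpha\beta}$ and $B_{t\alpha\beta}$ such that, on $K\cap\Omega_t$,

$$\gamma_t(\xi_t)_p=\Xi_{tp}(u_t),\qquad \gamma_tS_{\xi_t}=\sum_{\alpha,\beta}A_{t\alpha\beta}(u_t)X^{\alpha+\beta},\qquad R_{t,\xi_t}=\sum_{\alpha,\beta}B_{t\alpha\beta}(u_t)X^{\alpha+\beta}.\tag{5}$$

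After multiplication by $\chi(t)$, these identities hold on all of $K$.

For $\eta>0$, put $\chi_\eta(t)=\prod_p\big((t-\theta(x_p/\delta))^2+\eta\big)$. Consider the following program. A signal $y$ that is needed later is copied forward by the gate $(y,1,1)$.

1. Compute $1$, $x_p$, $u_t$, $\log(\chi_\eta(t)X^\alpha)$, $-\log\chi(-p)$ and $\log X^\beta$. On $K$, each is a sum of smooth functions of single coordinates.
2. Exponentiate to obtain $W_{t\alpha}=\chi_\eta(t)X^\alpha$, $V_p=1/\chi(-p)$ and $X^\beta$.
3. Using the gates $(x_p,1,1)$ and $(u_t,W_{t0},1)$, compute
$$\widehat Y_p=x_p-\sum_t\Xi_{tp}(u_t)W_{t0}.$$
4. Using the gates $(1,\widehat Y_p,V_p)$, compute
$$\widehat\nu_t=\sum_pL_p(t)\,\widehat Y_pV_p.$$
5. Using the gates $(u_t,W_{t\alpha},1)$ and $(u_t,W_{t\alpha},\widehat\nu_t)$, compute
$$Z_\beta=\sum_{t,\alpha}\big(A_{t\alpha\beta}(u_t)W_{t\alpha}+B_{t\alpha\beta}(u_t)W_{t\alpha}\widehat\nu_t\big).$$
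6. Using the gates $(1,Z_\beta,X^\beta)$, output $\sum_\beta Z_\beta X^\beta$.

On $K$, the output is a polynomial in $\eta$ with smooth coefficients. At $\eta=0$, (5) shows that $\widehat Y=Y$, that $\widehat\nu_t=\nu(t)$, and that the output equals $F_\delta$. So the output tends to $F_\delta$ in $C^k(K)$ as $\eta\to0$.

The pattern of gates and sums depends only on $d$ and $k$. Given $f$ and an accuracy, we choose $\delta$ by Lemma B.2, then $\eta$, and then $\varepsilon$ by Lemma C.1. This shows that the resulting six-layer architecture is $k$-universal.

It remains to count. Put $m=d^{\lceil k/2\rceil}$. There are $O_k(d^{k_1+1})=O_k(m)$ pairs $(t,\alpha)$ and $O_k(d^{k_2})=O_k(m)$ indices $\beta$. Every stage therefore has $O_k(m)$ gates, including copies, and the architecture has $O_k(m)$ neurons.

All signals other than the $Z_\beta$ and the output have length $O(d)$. Each $Z_\beta$ has length $O_k(m)$ and enters exactly one gate. The output has length $O_k(d^{k_2})$. The number of edges is thus $O_k(md+md^{k_2})$. For $k\ge2$ we have $k_2\ge1$, and this is $O_k(d^k)$. ∎

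## D Proof Of Theorem 3.3

We first show that the Taylor polynomial of a network at a point has few degrees of freedom, however many edges the network has.

**Lemma D.1.** *Let $k\ge2$, and let $F$ be the output of a network. Up to terms of degree greater than $k$, the Taylor expansion of $F-F(0)$ at $0$ equals*

$$\sum_i\sum_{r=1}^kP_i^{\,r}\,Q_{ir}.\tag{6}$$

*Here $i$ ranges over inputs and neurons, $\deg P_i\le k_2$, $\deg Q_{ir}\le k_1$, and $P_i=x_i$ for inputs.*

*Proof.* After shifting the arguments and values of the edge functions, we may assume that all $z_j(0)$ and all $\phi_{ji}(0)$ are zero. Let $\mathfrak m=(x_1,\dots,x_d)$, and work in $\mathbb R[x]/\mathfrak m^{k+1}$. By the chain rule, we may replace every $z_j$ and $\phi_{ji}$ by its Taylor polynomial of degree $k$.

Let $P_i$ be the truncation of $z_i$ to degree $k_2$. For inputs, $P_i=z_i$ because $k_2\ge1$. Let $U$ be the real span of all $P_i^{\,r}$ with $1\le r\le k$. For each neuron $j$, put

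$$\rho_j=\sum_{i\to j}\phi_{ji}(P_i)-P_j.$$

Then $\rho_j\in U$. Since $P_i\equiv z_i$ modulo $\mathfrak m^{k_2+1}$ for all $i$, we also have $\rho_j\in\mathfrak m^{k_2+1}$. Now

$$z_j-P_j=\rho_j+\sum_{i\to j}\big(\phi_{ji}(z_i)-\phi_{ji}(P_i)\big),$$

and the $i$th bracket is a multiple of $z_i-P_i$. By induction along the graph, every $z_j-P_j$ lies in the ideal generated by the $\rho$'s. At the output vertex $o$, we obtain

$$F=\sum_{i\to o}\phi_{oi}(P_i)+\sum_ja_j\rho_j$$

for some polynomials $a_j$. Terms of $a_j$ of degree greater than $k_1$ contribute nothing, because $(k_1+1)+(k_2+1)=k+1$. Discard them. The first sum and all $\rho_j$ lie in $U$, so expanding them in the $P_i^{\,r}$ gives (6). ∎

We use Warren's theorem (1968). It states that $G$ real polynomials of degree at most $\Delta\ge1$ in $V$ variables, with $1\le V\le G$, take at most $(4e\Delta G/V)^V$ sign vectors at points where none of them vanishes. The same bound holds at all points if zero is counted as negative. To see this, pick one point for each sign vector and subtract a sufficiently small positive constant from all the polynomials.

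*Proof of Theorem 3.3.* Put $G=\binom dk\ge(d/k)^k$. Choose $\kappa\in(0,1)$ with $\kappa\log(4e(k+1)/\kappa)<1/18$, and set

$$c_k=\frac{\kappa}{(k+1)\,2^{k_2}k^k},\qquad n=\lfloor c_kd^{\lceil k/2\rceil}\rfloor.$$

If $n=0$, every $\partial_SF$ with $|S|=k$ vanishes and the claim is trivial. Assume $n\ge1$.

Take a network with at most $n$ neurons and any point, which we translate to $0$. Then $\partial_SF(0)$ is the coefficient of $x^S$ in (6). An input term $x_i^rQ_{ir}$ does not contribute to it, because each of its monomials involves at most $k_1+1<k$ variables.

Pad the list of neurons with zero polynomials. The $G$ numbers $\partial_SF(0)$ are then values of fixed polynomials of degree at most $k+1$ in the coefficients of the remaining $P_i$ and $Q_{ir}$. Allowing degree $k_2$ for all of these, the number of variables is

$$V=(k+1)\,n\binom{d+k_2}{k_2}\le(k+1)\,n\,(2d)^{k_2}\le\kappa G.$$

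The function $y\log(4e(k+1)/y)$ increases on $(0,1]$. By Warren's theorem, fewer than $e^{G/18}$ sign vectors therefore occur, over all such networks and all points.

By Hoeffding's inequality, a uniformly random $\sigma\in\{\pm1\}^G$ differs from a given sign vector in fewer than $G/3$ places with probability at most $e^{-G/18}$. So some $\sigma$ differs from every occurring sign vector in at least $G/3$ places. In each such place, $\sigma_S\partial_SF\le0$. ∎

## E Proof Of Proposition 3.5 And The Lower Bounds In Theorem 3.2

Write $JF(x)=(\partial^\mu F(x))_{1\le|\mu|\le k}\in\mathbb R^D$.

**Lemma E.1.** *Let $d\ge2$, and let $\Pi:\mathbb R^A\times(\mathbb R^B)^d\to\mathbb R^D$ be a polynomial map with $A<D$. Suppose that each $F$ in a class $\mathcal F\subseteq C^k(K)$ satisfies*

$$JF(x)=\Pi\big(a(x),b_1(x_1),\dots,b_d(x_d)\big)$$

*for some functions $a,b_1,\dots,b_d$. Then some polynomial is not a $W^{k,1}$-limit of members of $\mathcal F$.*

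*Proof.* Consider product grids with $M$ points on each axis. The $DM^d$ entries of $JF$ on such a grid are fixed polynomials in $AM^d+BdM$ numbers. For large $M$ the latter count is smaller, so these polynomials are algebraically dependent. Hence one nonzero polynomial $\mathcal R$ vanishes on these entries, for every $F\in\mathcal F$ and every such grid.

By Hermite interpolation, there is a polynomial $f$ for which $\mathcal R$ is nonzero on one interior grid with distinct nodes. It is then nonzero on an open set of grids.

Suppose members of $\mathcal F$ converged to $f$ in $W^{k,1}$. Along a subsequence, $JF\to Jf$ almost everywhere, and therefore at all nodes of almost every grid. Then $\mathcal R$ would vanish for $f$ on almost every grid, a contradiction. ∎

*Proof of Proposition 3.5.* By the chain rule, $JF(x)$ is a fixed polynomial function of the numbers $\phi_{ji}^{(r)}(z_i(x))$ with $1\le r\le k$. For an edge leaving input $p$, these depend only on $x_p$. If $E$ edges leave neurons, Lemma E.1 with $A=kE$ shows that density requires $kE\ge D$.

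For an MLP with $m$ hidden units, $JF(x)$ is a fixed polynomial function of the weights, which are constant, and of $km$ derivatives of activations. So density requires $km\ge D$.

Finally, suppose there are $n$ neurons. The output is a $C^1$ function of the $n+1$ sums $\sum_{p\to j}\phi_{jp}(x_p)$, where $j$ is a non-input vertex and $p$ ranges over the inputs that feed it. Hence $\partial_pF(x)=\sum_{j=1}^{n+1}a_j(x)\phi_{jp}'(x_p)$, with $\phi_{jp}=0$ for absent edges. Lemma E.1 for first derivatives gives $n+1\ge d$. ∎

*Lower bounds in Theorem 3.2.* Since $D\ge d^k/k!$, Proposition 3.5 gives the bound on $e(d,k)$. Theorem 3.3 gives the bound on $n(d,k)$ when $d\ge k\ge2$. In the remaining cases, $k=1$ or $2\le d<k$, it follows from $n(d,k)\ge d-1$ after decreasing $c_k$. ∎

## F Proof Of Theorem 3.4

*Lower bounds.* Since $D\ge k^d/d!$, Proposition 3.5 gives $e(d,k)\ge k^{d-1}/d!$. A $k$-universal architecture with $n$ neurons has $n\ge d-1\ge1$. It therefore has at most $4n$ vertices and at most $8n^2$ edges. Thus $8\,n(d,k)^2\ge k^{d-1}/d!$.

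*Upper bounds.* Put $r=\lceil\sqrt{k+1}\,\rceil$ and $I=\{0,\dots,r-1\}^{d-1}$. Write $X=(X_1,X')$, and put $\lambda_i=X_1+i\cdot X'$ for $i\in I$. We claim that every polynomial of degree at most $k$ has the form

$$\sum_{i,j\in I}(X')^j\,g_{ij}(\lambda_i)\tag{7}$$

with univariate polynomials $g_{ij}$.

The functions $(X_1+y\cdot X')^l$, with $l\le k$ and $y\in\mathbb R^{d-1}$, span the polynomials of degree at most $k$. Each has degree less than $r^2$ in every coordinate of $y$. By tensor-product Hermite interpolation in $y$, each is a linear combination of its derivatives $\partial_y^j$ at $y=i$, for $i,j\in I$, with coefficients depending only on $y$. Each of those derivatives is zero or a multiple of $(X')^j\lambda_i^{\,l-|j|}$. This proves the claim.

Expand each $\mathcal T_\xi$ as in (7), with polynomials $g^\xi_{ij}$. For $0\le t\le2d$, put $\zeta_{ti}=2dr\,u_t+\lambda_i$. On $K$ we have $1\le\lambda_i\le2dr$, so different integer values of $u_t$ place $\zeta_{ti}$ in disjoint closed intervals. Hence there are smooth functions $G_{tij}$ with $G_{tij}(\zeta_{ti})=\gamma_tg_{ij}^{\xi_t}(\lambda_i)$ on $K\cap\Omega_t$. On all of $K$,

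$$\widetilde F_\delta=\sum_{t=0}^{2d}\sum_{j\in I}\chi(t)(X')^j\,Z_{tj},\qquad Z_{tj}=\sum_{i\in I}G_{tij}(\zeta_{ti}).$$

Build a three-layer network as follows.

- Level 1 consists of the $\zeta_{ti}$ and the $\log(\chi_\eta(t)(X')^j)$.
- Level 2 consists of the $y^\pm_{tj}=Z_{tj}\pm\chi_\eta(t)(X')^j$.
- The output is $\frac14\sum_{t,j}\big((y_{tj}^+)^2-(y_{tj}^-)^2\big)$.

The output tends to $\widetilde F_\delta$ in $C^k(K)$ as $\eta\to0$, so the architecture is $k$-universal by Lemma B.2. It has width $2(2d+1)r^{d-1}$ and $O_d(r^{2(d-1)})=O_d(k^{d-1})$ edges. ∎

## G Proof Of Corollary 3.6

Start from a smooth network on the six-layer architecture. By the chain rule, its output changes little in $C^k(K)$ when each edge function changes little in $C^k$ on a neighborhood of the range of its argument.

*ActNets.* Add constants to the inputs and neurons so that, within each level, their ranges on $K$ lie in the interiors of disjoint compact intervals $I_i$. The affine embedding shifts the inputs, and all other changes are absorbed into the edge functions. For each $j$, choose a smooth $\phi_j$ equal to $\phi_{ji}$ on $I_i$ for all $i\to j$. Put $\lambda_{ji}=1$ on edges and $\lambda_{ji}=0$ otherwise, and pad the levels to equal width with unused neurons. Every layer now has the form $\sum_i\lambda_{ji}\phi_j(z_i)$.

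Up to nonzero factors, the ActNet basis functions are $\sin(\omega y+\varphi)-\mathbb E\sin(\omega Z+\varphi)$, where $Z$ is standard normal. Choose $R$ so that all $I_i$ lie in $[-R,R]$, and extend each $\phi_j$ from $[-R,R]$ to a smooth $4R$-periodic function. By adding a multiple of a nonnegative periodic bump that vanishes on $[-R,R]$, we arrange that $\mathbb E\phi_j(Z)=0$.

The Fourier partial sums $\psi$ of $\phi_j$ converge to it in $C^k(\mathbb R)$, and so do the functions $\psi-\mathbb E\psi(Z)$. The latter lie in the span of finitely many basis functions, which can be taken common to all $j$. This proves part 1.

*MLPs.* We use the device of Maiorov & Pinkus (1999). List the polynomials with rational coefficients as $\pi_1,\pi_2,\dots$. Choose a smooth $\varrho$ with $\varrho(2l+y)=\pi_l(y)$ for $y\in[0,1]$ and all $l\ge1$. On a compact interval, every smooth function is then a $C^k$-limit of functions $\varrho(ay+b)$.

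Replace each edge by one such unit. Its argument is an affine function of the units in the preceding layer, or of the inputs. This gives an MLP with six hidden layers and $O_k(d^k)$ units. Proposition 3.5 shows that the order is optimal. ∎
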